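# How Much Memory Does It Take to Drain a Battery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study energy games in which player Max stores his energy in a battery of finite capacity. Brim and Chaloupka observed that his opponent Min may need memory to win such a game. We determine how much she loses if her memory is limited. For each fixed $k$, the worst-case ratio between the battery that Min can drain with unlimited memory and the battery that she can drain with $k$ memory states is $\Theta(n^{1/k})$, where $n$ is the number of vertices. For $2/n\le\varepsilon\le1$, the number of states necessary and sufficient to bring the ratio down to $1+\varepsilon$ is $\Theta(\varepsilon^{-1}\log(\varepsilon n))$, and for optimal play it is $\Theta(n)$. The exponent $1/k$ is also a computational threshold. For fixed $k$ and weights in unary, the value of the best $k$-state strategy can be approximated within $O(n^{1/k})$ in polynomial time, but approximating it within $n^{1/k-\varepsilon}$ is NP-hard.

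## 1 Introduction

A *Mean-Payoff Game (MPG)* [7] is played by two players, Max and Min, who move a token forever along the edges of a finite weighted graph. If the weights are read as gains and losses of energy, a natural goal for Max is never to run out of it [5, 2]. In the *lower-weak-upper-bound problem* of Bouyer et al. [2], the energy is kept in a battery of capacity $b$, and whatever does not fit into the battery is lost. A winning strategy of Max is then a controller for a battery-powered system. A winning strategy of Min is a test which shows that the battery is too small for every controller.

Max can always do with a positional strategy [2]. So can Min if the battery is unlimited, even in the presence of a parity condition [6]. The same was claimed in [2] for a finite battery, but Brim and Chaloupka [4] refuted the claim with a game on four vertices. They also constructed an optimal strategy for Min from the positional strategies produced by their algorithm KASI. It switches among at most $n$ of them, where $n$ is the number of vertices. This leaves the memory needed by Min anywhere between $2$ and $n$ states. It also leaves open whether her memory is worth a few units of energy or almost the whole battery.

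Trade-offs between memory and the quality of strategies have been studied for games with counters by Fijalkow et al. [8], for parity games with costs by Weinert and Zimmermann [12], and for average energy in recharge games by Larsen et al. [10]. These works concern other objectives. For a fixed $b$, the goal of Min is a regular reachability objective. Bouyer et al. [3] characterized the memory needed for such objectives when it reads only the edge labels and must serve all graphs at once. Our strategies may be tailored to the graph, and our bounds depend on neither $b$ nor the weights. We know of no work that improves on [4] in this setting.

In this paper we determine the price of restricting Min to $k$ memory states. Let $\rho(n,k)$ be the worst ratio, over games with at most $n$ vertices, between the discharge that she can force with unlimited memory and the discharge that she can force with $k$ states. For $n\ge 8k$ and $g=(n/k)^{1/k}$ we prove

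$$\Omega(g-1)\;\le\;\rho(n,k)-1\;\le\;O\big(g\cdot\min\{k,\log g\}\big),$$

with absolute constants. Thus a positional strategy can lose a factor of order $n$, and one bit of memory reduces the worst loss to order $\sqrt n$. A loss of at most one percent takes $\Theta(\log n)$ states, and optimal play takes $\Theta(n)$ states. Using the same games, we show that for fixed $k$ the value of the best $k$-state strategy is NP-hard to approximate within $n^{1/k-\varepsilon}$. For unary weights our strategies are computable in polynomial time, so this exponent cannot be improved unless $\mathsf P=\mathsf{NP}$.

We take from [4] the idea of a sequence of positional strategies in which Min only moves to lower indices. Our upper bounds come from shifting the associated potentials so that only a few of them matter at any one vertex. This is reminiscent of graph decomposition by shifted distances [11]. One of our schedules of shifts follows the binomial recursion familiar from Bentley and Saxe [1]. The bound $\varepsilon^{-1}\log(\varepsilon n)$ has a counterpart in quantile summaries [9], where rounding errors accumulate in a similar way. No results of these three papers are used.

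## 2 Preliminaries

An MPG is a triple $\Gamma=(G,V_{\rm Max},V_{\rm Min})$. Here $G=(V,E,w)$ is a finite directed graph with weights $w:E\to\mathbb Z$, every vertex has an outgoing edge, and $V$ is partitioned into $V_{\rm Max}$ and $V_{\rm Min}$. The owner of the current vertex chooses the next edge. A strategy may depend on the whole history, and it is *positional* if it depends only on the current vertex. For a positional strategy $\pi$ of Min, $G_\pi$ is $G$ without those edges of Min that $\pi$ does not choose.

It is convenient to work with the *costs* $c=-w$. The *deficit* along a play $(v_0,v_1,\dots)$ is defined by

$$x_0=0,\qquad x_{i+1}=\max\{0,\;x_i+c(v_i,v_{i+1})\}.$$

The *drain* of the play is $\sup_i x_i$, which is also the supremum of the costs of its segments. An initially full battery of capacity $b$ holds $b-x_i$ units after $i$ steps, so Max survives if and only if the drain is at most $b$.

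Let $\mathsf{cap}(v)\in\mathbb N_0\cup\{\infty\}$ be the least bound on the drain that Max can ensure from $v$. In the notation of [4], it is the least $b$ with $\mathsf{lwub}_b^\Gamma(v)<\infty$.

A *$k$-state strategy* of Min consists of a set $Q$ of $k$ states, an initialization $V\to Q$, an update function $Q\times E\to Q$ applied after every move, and a function $V_{\rm Min}\times Q\to V$ that selects her moves. Strategies are deterministic, and the $1$-state strategies are the positional ones. We define

$$\mathsf{cap}_k(v)=\max_{\pi}\ \min\{\text{drain of }p\mid p\text{ is a play from }v\text{ that agrees with }\pi\},$$

where $\pi$ ranges over the $k$-state strategies. In particular, Max may adapt to $\pi$. Clearly $\mathsf{cap}_k(v)\le\mathsf{cap}(v)$.

Let $W$ be the largest absolute weight. By positional determinacy of MPGs [7], there are two cases. Either Min has a positional strategy under which all cycles reachable from $v$ have negative weight, and then $\mathsf{cap}_1(v)=\mathsf{cap}(v)=\infty$. Or Max has one under which they all have non-negative weight, and then $\mathsf{cap}(v)\le(|V|-1)W$. Memory matters only in the second case, so we put

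$$\rho(n,k)=\sup\frac{\mathsf{cap}(v)}{\mathsf{cap}_k(v)},$$

where the supremum is over all MPGs with at most $n$ vertices and all their vertices $v$ with $0<\mathsf{cap}(v)<\infty$. The ratio is invariant under scaling of the weights, so we may use rational weights in constructions. Logarithms are binary, and vectors are compared element-wise.

**Example 1.** Let Min own all of the vertices $1,\dots,n$, where $n\ge2$. Let the edges be $(i,i+1)$ with weight $1$ and $(i+1,i)$ with weight $-1$. From vertex $1$, she can use two states to walk to $n$ and back, so $\mathsf{cap}(1)=\mathsf{cap}_2(1)=n-1$. A positional strategy climbs for a while and then oscillates between two neighbours, so $\mathsf{cap}_1(1)=1$.

## 3 The Strategies

Throughout this section we fix an MPG with at most $n$ vertices and an integer $B\ge1$ such that $U=\{v\mid\mathsf{cap}(v)\ge B\}$ is not empty.

The outline is as follows. We first divide the task of forcing the deficit $B$ into at most $n$ *phases*. Phase $j$ has a positional strategy $\pi_j$ and a vector $y_j$. If the deficit at $v$ is at least $y_j(v)$, then $\pi_j$ either forces the deficit $B$ or reaches a vertex where an earlier phase can take over. If Min settles for a smaller deficit $T$, each $y_j$ can be lowered by its own *shift* of at most $B-T$. She need not remember phase $j$ at $v$ if an earlier phase now asks for no more deficit there. It remains to choose the shifts so that at most $k$ phases are left at each vertex.

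### 3.1 Phases and Records

The first lemma is a version of the construction in [4]. We prove it in the form that we need.

**Lemma 1.** *There are $N\le n$, vectors $y_1\ge\dots\ge y_N$ in $\{0,\dots,B\}^V$, positional strategies $\pi_1,\dots,\pi_N$ of Min, and functions $\tau_1,\dots,\tau_N:V\to\mathbb N_0$ such that the following holds for $C_0=\emptyset$ and $C_j=\{v\mid y_j(v)=0\}$.*

*(a) $U\subseteq C_N$.*

*(b) Let $(v,u)$ be an edge of $G_{\pi_j}$ with $v,u\notin C_{j-1}$ and $y_j(v)<B$. Then $y_j(u)\le y_j(v)+c(v,u)$, and in case of equality $\tau_j(u)<\tau_j(v)$.*

*Proof.* For $C\subseteq V$ we define a monotone operator $F_C$ on $\{0,\dots,B\}^V$. If $v\in C$, then $F_C(y)(v)=0$. Otherwise, give each edge $(v,u)$ the value $-\infty$ if $u\in C$ and $y(u)-c(v,u)$ if $u\notin C$. Take the minimum of these values if $v\in V_{\rm Min}$ and the maximum if $v\in V_{\rm Max}$. Then $F_C(y)(v)$ is the result truncated to $[0,B]$.

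Given $C_{j-1}$, iterate $F_{C_{j-1}}$ from the constant vector $B$. This gives a sequence $y^0\ge y^1\ge\cdots$ that reaches a fixed point $y_j$. Let $\tau_j(v)$ be the least $t$ with $y^t(v)=y_j(v)$. We have $C_{j-1}\subseteq C_j$. Since enlarging $C$ can only decrease $F_C$, we also have $y_{j+1}\le y_j$. Let $N\le n$ be the least index with $C_{N+1}=C_N$.

For (b), let $v\notin C_{j-1}$ and $y_j(v)<B$, so that $t=\tau_j(v)\ge1$. If $v\in V_{\rm Min}$, let $\pi_j(v)$ attain the minimum in the computation of $y^t(v)$. At her remaining vertices $\pi_j$ is arbitrary. Every edge $(v,u)$ of $G_{\pi_j}$ with $u\notin C_{j-1}$ then satisfies

$$y_j(u)\le y^{t-1}(u)\le y_j(v)+c(v,u).$$

If the outer terms are equal, then $\tau_j(u)\le t-1$.

For (a), consider the fixed point $y=y_{N+1}$ of $F_{C_N}$. It is positive outside $C_N$. Hence for $v\notin C_N$, the conditions $u\notin C_N$ and $y(u)-c(v,u)\ge y(v)$ hold for some edge $(v,u)$ if $v\in V_{\rm Max}$, and for all edges $(v,u)$ if $v\in V_{\rm Min}$. Starting outside $C_N$, Max can therefore stay outside $C_N$ and keep the deficit strictly below the $y$-value of the current vertex. The drain is then at most $B-1$. ∎

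Now let $0<T\le B$ and $\theta_1,\dots,\theta_N\in[0,B-T]$ be real numbers, and put

$$z_j(v)=\max\{0,\;y_j(v)-\theta_j\}.$$

We call $j$ a *record* at $v$ if $z_j(v)<T$ and $z_j(v)<z_i(v)$ for all $i<j$. The record is *positive* if $z_j(v)>0$. Only the last record at a vertex can fail to be positive.

**Lemma 2.** *If there are at most $k$ records at each vertex, then Min has a $k$-state strategy that forces a drain of at least $T$ from every vertex of $U$.*

*Proof.* We number the records at each vertex separately, so that a state together with the current vertex denotes a record at that vertex.

A play from $v\in U$ starts with the least $j$ such that $z_j(v)=0$, which exists by Lemma 1(a). While the current record is $j$, Min plays $\pi_j$. After a move $(v,u)$, she switches to the least $i\le j$ that minimizes $z_i(u)$ over $1,\dots,j$. This is a record at $u$ provided that $z_j(u)<T$. In all other cases the strategy is defined arbitrarily.

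Suppose that in some play the deficit $x$ always stays below $T$. We show by induction that the current index $j$ is always a record at the current vertex $v$, and that $x\ge z_j(v)$. This holds initially. Consider a move $(v,u)$ that results in the deficit $x'$. Since $j$ is a record at $v$, we have $v\notin C_{j-1}$ and $y_j(v)<T+\theta_j\le B$.

If $u\in C_{j-1}$, then $z_{j-1}(u)=z_j(u)=0$, so the new index $i$ satisfies $i<j$ and $z_i(u)=0$. Otherwise Lemma 1(b) gives

$$x'-y_j(u)\;\ge\;x+c(v,u)-y_j(u)\;\ge\;x-y_j(v)\;\ge\;-\theta_j.\tag{1}$$

Hence $z_j(u)\le x'<T$. In both cases the claim is preserved.

The index never increases, so it is eventually equal to some fixed $j$. From then on (1) applies to every move. The integer $x-y_j(v)$ is thus non-decreasing and bounded by $T$, so it is eventually constant. After that, every move gives equality in Lemma 1(b) and decreases $\tau_j$, which is impossible. ∎

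With $T=B$ and all shifts zero we get $\rho(n,n)=1$, the bound implicit in [4].

### 3.2 Choosing the Shifts

From now on we use only that $N\le n$ and that we are given at most $n$ non-increasing sequences $y_1(v),\dots,y_N(v)$. Our first schedule is intended for small $k$.

**Lemma 3.** *If $m$ is a positive integer with $\binom{m+k-1}{k}>n$, then $\rho(n,k)\le m$.*

*Proof.* Let $T=B/m$. We choose $\theta_j=s_jT$ with $s_j\in\{0,\dots,m-1\}$, in steps $j=1,\dots,N$. The *level* of $v$ at step $j$ is $\ell_j(v)=\lceil y_j(v)/T\rceil-1$, which does not increase with $j$.

Step $j$ *closes* $v$ if $\ell_j(v)<s_j$, that is, if $z_j(v)=0$. A vertex is *open* until some step closes it. Step $j$ *touches* $v$ if $v$ is open and $\ell_j(v)=s_j$. Every positive record at $v$ is a step that touches $v$. By Lemma 2, it therefore suffices to touch each vertex at most $k-1$ times.

We set the global variable $j$ to $1$ and call $\mathrm{Choose}(k-1,m)$ from Figure 1. The whole computation is stopped as soon as $s_N$ has been assigned.

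```
proc Choose(r, s)
  if s = 0 then return
  if r = 0 then
    while some t in {0,...,s-1} is not the level
          of any open vertex at step j do
      s_j := t;  j := j + 1
  else
    Choose(r, s-1)
    s_j := s-1;  j := j + 1
    Choose(r-1, s)
```

*Figure 1: Choosing the shifts for small memory*

A call $\mathrm{Choose}(r,s)$ assigns only values smaller than $s$. We prove two further properties by induction on $r+s$.

1. The call touches each vertex at most $r$ times.
2. If the call returns, and $j$ is the next step, then at least $\binom{s+r}{r+1}$ of the vertices that were open at its start have $\ell_j(v)<s$.

Both are immediate if $s=0$ or $r=0$, so let $r,s\ge1$. Consider the vertices that the first recursive call touches or counts in property 2. At the middle step their levels are smaller than $s-1$. So that step does not touch them, and they are closed after it.

Every other vertex is touched at most once by the middle step and at most $r-1$ times by the second recursive call. This proves property 1. Moreover, the two recursive calls count disjoint sets of vertices. Property 2 follows from

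$$\binom{s+r-1}{r+1}+\binom{s+r-1}{r}=\binom{s+r}{r+1}.$$

By property 2 and the assumption on $m$, the call $\mathrm{Choose}(k-1,m)$ cannot return. So it assigns all the shifts, and property 1 finishes the proof. ∎

The second schedule is intended for large $k$. It does not depend on the game at all, apart from its scale.

**Lemma 4.** *Let $\beta\ge2$ and $L\ge1$ be integers and let $\gamma>0$. If $k\ge 2+L+n/\beta^L+\gamma$, then $\rho(n,k)\le1+2(\beta-1)L/\gamma$.*

*Proof.* Write $j\ge1$ in base $\beta$. Let $a(j)$ be the largest $a\le L$ such that $\beta^a$ divides $j$, let $d(j)$ be the last non-zero digit of $j$, and let $p(j)$ be the number of non-zero digits among the last $L$. Put

$$h(j)=\begin{cases}(\beta-1)\,a(j)+d(j)-1&\text{if }a(j)<L,\\ (\beta-1)L&\text{if }a(j)=L.\end{cases}$$

For $a(j)<L$, let $j^*=j+\beta^{a(j)}$ and $\eta=h(j^*)-h(j)$. We claim that

$$\eta\ge1\quad\text{and}\quad p(j^*)\ge p(j)-\eta.\tag{2}$$

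If $d(j)<\beta-1$, then $\eta=1$ and $p(j^*)=p(j)$. Otherwise the carry turns exactly $e=a(j^*)-a(j)\ge1$ of the last $L$ digits into zeros, and $\eta\ge1+(\beta-1)(e-1)\ge e$. This proves (2).

Let $T=B/(1+2(\beta-1)L/\gamma)$, $\delta=2T/\gamma$ and $\theta_j=\delta h(j)$. Then $0\le\theta_j\le B-T$. Fix a vertex $v$, write $z_j$ for $z_j(v)$, and consider

$$\Psi(j)=p(j)-2z_j/\delta.$$

On records, $\Psi$ takes values in $[-\gamma,L]$. Let $j<j'$ be consecutive positive records. Then $j'$ is the first index after $j$ with $z_{j'}<z_j$.

If $a(j)=L$, then $p(j)=0$, and so $\Psi(j')\ge\Psi(j)$. There are at most $n/\beta^L$ such indices $j$.

If $a(j)<L$, then $j'\le j^*$, because either $j^*>N$ or, by (2), $z_{j^*}<z_j$. If $j'<j^*$, then $p(j')\ge p(j)+1$. If $j'=j^*$, then $z_{j'}\le z_j-\eta\delta$ and $p(j')\ge p(j)-\eta$. In both cases $\Psi(j')\ge\Psi(j)+1$. Hence there are at most $L+\gamma$ such pairs.

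So there are at most $1+n/\beta^L+L+\gamma$ positive records at $v$, and at most $k$ records in all. Lemma 2 applies. ∎

**Theorem 1.** *For $n\ge8k$ and $g=(n/k)^{1/k}$, we have $\rho(n,k)-1=O(g\cdot\min\{k,\log g\})$, with an absolute constant.*

*Proof.* Since $\binom{m+k-1}{k}\ge m^k/k!$, Lemma 3 applies with $m=\lfloor(k!\,n)^{1/k}\rfloor+1$. It gives $\rho(n,k)-1\le kn^{1/k}\le2kg$.

Let $\lambda=\log(n/k)\ge3$, so that $\log g=\lambda/k$. It remains to prove the bound $O(g\lambda/k)$. If $k^2\le100\lambda$, it follows from the bound $2kg$.

If $k\ge6\lambda$, use Lemma 4 with $\beta=2$, $L=\lceil\lambda\rceil+2\le2\lambda$ and $\gamma=k/4$. Its assumption holds because $2+L\le k/2$ and $n/2^L\le k/4$. We get $\rho(n,k)-1\le16\lambda/k$.

Finally, let $k<6\lambda$ and $k^2>100\lambda$. Take $\gamma=\lfloor k^2/(100\lambda)\rfloor\ge1$, $L=k-4\gamma\ge k/2$ and $\beta=\lceil n^{1/L}\rceil$. The assumption of Lemma 4 holds because $3+\gamma\le4\gamma$. Since $\lambda/L-\lambda/k\le8\lambda\gamma/k^2\le0.08$, we have

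$$\beta-1\le n^{1/L}\le k^{2/k}\,2^{\lambda/L}\le3g.$$

Together with $\gamma\ge k^2/(200\lambda)$, this gives $\rho(n,k)-1\le1200\,g\lambda/k$. ∎

## 4 The Hard Games

We now construct games in which no $k$-state strategy does much better. Plays that are in different phases meet at a vertex of Min. If she confuses two of them, then she either gives Max a cycle that he can repeat or gives up a part of the deficit. The games are arranged so that these losses add up.

### 4.1 Ranked Games

A *ranked game of height $B$* has a finite linearly ordered set of *ranks*. Its vertices are a start vertex $v_0$, a sink with a loop of cost $0$, *stations* and *hubs*. Min owns the hubs and Max owns the rest.

Each station $u$ has a rank $\mathrm{rk}(u)$ and a *nominal deficit* $y(u)\in[0,B]$. For each rank $i$ there is a distinguished station $t_i$, its *source*, with rank $i$ and $y(t_i)=0$. The following edges are always present:

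- $(v_0,t_i)$ of cost $0$, for each rank $i$;
- $(u,\text{sink})$ of cost $B-y(u)$, for each station $u$;
- the *reset* $(u,t_i)$ of cost $-B$, for each station $u$ and each $i<\mathrm{rk}(u)$.

Each hub $h$ has one or more *lanes*. A lane has a nominal deficit $\bar y\in[0,B]$, a set of *entry* stations and one *exit* station $u'$. It contributes an edge $(u,h)$ of cost $\bar y-y(u)$ for each entry $u$, and the edge $(h,u')$ of cost $y(u')-\bar y$. We require the following.

- Different lanes of a hub have disjoint sets of entries and different exits.
- No exit is a source, and the rank of the exit of a lane is at most the rank of each of its entries.
- The relation "$u$ is an entry and $u'$ is the exit of the same lane" is acyclic.

For a fixed $k$-state strategy $\pi$, a *configuration* is a triple $(v,q,x)$ of a vertex, a state and a deficit. Its successors are given by all the moves of Max, or by the move of $\pi$. Given $b$, a path of configurations is *safe* if all its deficits are at most $b$.

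**Lemma 5.** *In a ranked game of height $B$ the following holds.*

*(a) $\mathsf{cap}(v_0)=B$. Min forces this drain by always leaving a hub through the lane by which it was entered.*

*(b) Let $0\le b<B$, and let $\pi$ be a $k$-state strategy that forces a drain greater than $b$ from $v_0$. Then for each rank $i$ there is a state $q_i$ with the following property. Let $S_i$ be the set of configurations reachable from $(t_i,q_i,0)$ by safe paths. If $(u,q,x)\in S_i$ and $u$ is a station, then*

$$\mathrm{rk}(u)\le i\qquad\text{and}\qquad y(u)-x<B-b.$$

*Proof.* (a) Max ensures the drain $B$ by moving to a source and then to the sink. If Min keeps to the lanes, the deficit at each visited station equals its nominal deficit. The rank never increases, it decreases at each reset, and by acyclicity the play cannot follow lanes forever. So the play reaches the sink, with deficit $B$.

(b) There is no infinite safe path from the initial configuration. Some configurations at $t_i$ are safely reachable from it, and they all have deficit $0$. One of them has no non-empty safe path to a configuration at $t_i$, for otherwise we could concatenate such paths forever. Let it be $(t_i,q_i,0)$.

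If $\mathrm{rk}(u)>i$, the reset $(u,t_i)$ would give such a path. If $y(u)-x\ge B-b$, Max could safely move from $u$ to the sink and stay there. Both are impossible. ∎

### 4.2 Small Memory

In the first family, Max looks for stations of ever larger nominal deficit at which his actual deficit is zero. He cannot know in advance which plays Min will confuse, so there is a hub for each possible profile of his progress.

For $m\ge1$, the game $\Gamma(k,m)$ has height $B=m+k+1$. Its ranks are the integer tuples $d=(d_1,\dots,d_k)$ with $m\ge d_1\ge\dots\ge d_k\ge0$, ordered lexicographically. For a prefix $p$ of length $r-1$, let $J(p,t)$ be the set of ranks that begin with $p$ and whose $r$-th entry is at most $t$.

There is a hub $h_d$ for each rank $d$ with $d_k\ge1$. To define it, put $d_{k+1}=1$ and

$$I_r=J\big((d_1,\dots,d_{r-1}),\,d_r-1\big)\quad(1\le r\le k),\qquad I_{k+1}=\{d\}.$$

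These sets are non-empty, and all ranks of $I_r$ precede all ranks of $I_{r+1}$. The hub has lanes $r=1,\dots,k+1$.

- The entries of lane $r$ are all stations with rank in $I_r$ and nominal deficit $d_r-1$.
- The nominal deficit of lane $r$ is $d_r+k-r$.
- Its exit is a station $u_{d,r}$ with rank $\min I_r$ and nominal deficit $d_r$.

The sources and the $u_{d,r}$ are the only stations. Entering lane $r$ costs $k+1-r$, and leaving through lane $e$ costs $e-k$. The nominal deficit grows by one from an entry to the exit, so the lanes are acyclic. The game has at most $(k+4)\binom{m+k}{k}$ vertices.

**Lemma 6.** *In $\Gamma(k,m)$ we have $\mathsf{cap}_k(v_0)\le k+1$.*

*Proof.* Suppose not, and take a strategy $\pi$ and sets $S_i$ as in Lemma 5(b) for $b=k+1$. For a non-empty set $I$ of ranks, let

$$M(I)=\max\{\,y(u)\mid u\text{ is a station},\ \mathrm{rk}(u)\in I,\ (u,q,0)\in S_i\text{ for some }q\text{ and some }i\in I\,\}.$$

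The sources show that $M(I)$ is defined and non-negative. It is monotone in $I$, and $M(I)<B-b=m$.

We select a hub by choosing $d_1,\dots,d_k$ in turn. Put $d_0=m$. Suppose that $p=(d_1,\dots,d_{r-1})$ has been chosen so that $M(J(p,d_{r-1}))<d_{r-1}$, as is the case for $r=1$. Let $d_r$ be the least $t\ge0$ with $M(J(p,t))<t$. Then $1\le d_r\le d_{r-1}$, and minimality and monotonicity give

$$M(J(p,d_r-1))=M(J(p,d_r))=d_r-1.\tag{3}$$

All ranks that begin with $(d_1,\dots,d_r)$ lie in $J(p,d_r)$, so the selection can continue.

Consider the hub $h_d$. For each lane $r$ there are a rank $i_r\in I_r$ and a configuration in $S_{i_r}$ with deficit $0$ at an entry of that lane. For $r\le k$ this follows from (3), and for $r=k+1$ we take $(t_d,q_d,0)$. Let Max move from these $k+1$ configurations to $h_d$. The $r$-th one arrives safely, with deficit $k+1-r$.

Two of them, say the $r$-th and the $s$-th with $r<s$, arrive in the same state. So $\pi$ sends both to the same exit $u_{d,e}$.

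The $r$-th one gets there with deficit $\max\{0,1+e-r\}\le k+1$, which is safe. Lemma 5(b) gives $\min I_e\le i_r$, and hence $e\le r\le k$.

The $s$-th one therefore gets there with deficit $\max\{0,1+e-s\}=0$. Both $i_s$ and $\mathrm{rk}(u_{d,e})$ lie in $J=J((d_1,\dots,d_{e-1}),d_e)$. Thus $M(J)\ge y(u_{d,e})=d_e$, which contradicts (3). ∎

### 4.3 Large Memory

In the second family the hubs form a binary tree. On average, Min loses a fraction of order $1/k$ of the battery on each of its levels.

**Lemma 7.** *If $L\ge0$ is an integer and $n\ge 8k\cdot4^L$, then $\rho(n,k)\ge1+\frac13\min\{1,\frac{L+1}{8k}\}$.*

*Proof.* Let $\xi=\min\{1,(L+1)/(8k)\}$ and $K_l=2^{l+1}k$ for $0\le l\le L$. We build a ranked game of height $B=3+\xi$ with ranks $0,\dots,K_L-1$.

For each level $l\in\{0,\dots,L\}$ and each rank $j$, there is a station $u_{l,j}$ with rank $j$ and nominal deficit $2$. We write $u_{-1,j}$ for the source $t_j$. On level $l$ we divide the ranks into consecutive blocks of size $K_l$ and create one hub for each block $J$. The hub has a lane for each $j\in J$, with entry $u_{l-1,j}$, exit $u_{l,j}$ and nominal deficit $2-(j-\min J)/K_l$. The number of vertices is $1+2^{L+1}(k(L+2)+1)\le8k\cdot4^L$.

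By Lemma 5(a), it suffices to show that $\mathsf{cap}_k(v_0)\le3$. Suppose not, and apply Lemma 5(b) with $b=3$. For each rank $i$, follow the play from $(t_i,q_i,0)$ in which Max always moves to the next hub. Since the blocks are nested, on each level this play visits the hub of the block containing $i$.

Let $j_l$ be the rank of the station that it reaches on level $l$, and put $D_l(i)=i-j_l$. Let $\Delta_l(i)$ be the nominal deficit minus the actual deficit at that station. At the source, $j_{-1}=i$ and $D_{-1}(i)=\Delta_{-1}(i)=0$. We show by induction on $l$ that the play is safe up to this station, that $D_l(i)\ge0$, and that

$$0\;\le\;\Delta_l(i)=\frac{D_l(i)}{K_l}+\sum_{s=0}^{l-1}\frac{D_s(i)}{2K_s}\;<\;\xi.\tag{4}$$

Since $0\le\Delta_{l-1}(i)<1$, the play reaches the hub with a deficit in $(0,2]$. It leaves by an edge with cost in $[0,1)$. So it remains safe, and the deficit is not truncated at zero. Consequently,

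$$\Delta_l(i)=\Delta_{l-1}(i)+\frac{j_{l-1}-j_l}{K_l}=\Delta_{l-1}(i)+\frac{D_l(i)-D_{l-1}(i)}{K_l}.$$

As the block sizes double, this gives the equality in (4). Lemma 5(b) gives $D_l(i)\ge0$ and $\Delta_l(i)<\xi$, which completes the induction.

At a hub of level $l$, the strategy uses at most $k$ exits. Let $a_1,\dots,a_k$ be the numbers of our $K_l$ plays through the hub that take them. Plays with a common exit have distinct non-negative integer values $D_l(i)$. Summing over the block $J$ of the hub, and using $K_l\ge2k$, we get

$$\sum_{i\in J}D_l(i)\;\ge\;\sum_{e=1}^k\binom{a_e}{2}\;\ge\;\frac12\Big(\frac{K_l^2}{k}-K_l\Big)\;\ge\;\frac{K_l^2}{4k}.$$

So on each level the average of $D_l(i)/K_l$ over all ranks $i$ is at least $1/(4k)$. By the equality in (4), the average of $\Delta_L(i)$ is at least $(L+1)/(8k)\ge\xi$. This contradicts the last inequality in (4). ∎

### 4.4 The Trade-off

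**Theorem 2.** *For $n\ge8k$ and $g=(n/k)^{1/k}$, we have $\rho(n,k)-1=\Omega(g-1)$, with an absolute constant.*

*Proof.* If $g\ge56$, take $m=\lfloor kg/14\rfloor-k\ge1$. The number of vertices of $\Gamma(k,m)$ is at most

$$5k\,\big(\mathrm e(m+k)/k\big)^k\le5k\,(g/5)^k\le n.$$

Lemmas 5(a) and 6 give $\rho(n,k)\ge(m+k+1)/(k+1)\ge g/28$, and so $\rho(n,k)-1\ge g/56$.

If $g<56$, let $\lambda=\log(n/k)\ge3$ and apply Lemma 7 with $L=\lfloor(\lambda-3)/2\rfloor$. Since $L+1\ge\lambda/5$, we get $\rho(n,k)-1\ge(\log g)/120$. In this range $\log g\ge(g-1)/56$. ∎

**Theorem 3.** *(a) For each fixed $k$, we have $\rho(n,k)=\Theta(n^{1/k})$.*

*(b) For $2/n\le\varepsilon\le1$, the least $k$ with $\rho(n,k)\le1+\varepsilon$ is $\Theta(\varepsilon^{-1}\log(\varepsilon n))$, with absolute constants.*

*(c) The least $k$ with $\rho(n,k)=1$ is $\Theta(n)$.*

*Proof.* Parts (a) and (c) follow from Theorems 1 and 2 and from $\rho(n,n)=1$. For (b), put $x=\varepsilon n\ge2$ and $k_0=\varepsilon^{-1}\log x\ge1$.

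Let $k=\lceil Ak_0\rceil$ for a large constant $A$. If $k>n/8$, then $n=O(k_0)$ states suffice. Otherwise $n/k\le x$, so $\log g\le\varepsilon/A$, and Theorem 1 gives $\rho(n,k)\le1+\varepsilon$.

Conversely, let $k\le ak_0$ for a small constant $a\le1/8$. Then $n/k\ge8x/\log x\ge\max\{8,\sqrt x\}$, so $\log g\ge\varepsilon/(2a)$. If $a$ is small enough, Theorem 2 gives $\rho(n,k)>1+\varepsilon$. ∎

## 5 Finding the Best Small Strategy

In a particular game, the best $k$-state strategy may be far better than the one from Section 3. We show that it is hard to tell whether this is so. The idea is to replace each hub of $\Gamma(k,m)$ by a gadget in which $k$ states can keep $k+1$ lanes apart if and only if a given formula is satisfiable.

By approximating $\mathsf{cap}_k(v)$ within $\alpha$ we mean computing a number between $\mathsf{cap}_k(v)/\alpha$ and $\mathsf{cap}_k(v)$.

**Theorem 4.** *Fix $k\ge1$. Let the input be an MPG with $n$ vertices and weights in unary, and a vertex $v$ with $0<\mathsf{cap}(v)<\infty$.*

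*(a) The number $\mathsf{cap}_k(v)$ can be approximated within $O(n^{1/k})$ in polynomial time, and a $k$-state strategy that forces the computed drain can be found in polynomial time as well.*

*(b) For each fixed $\varepsilon\in(0,1/k)$, approximating $\mathsf{cap}_k(v)$ within $n^{1/k-\varepsilon}$ is NP-hard.*

*Proof.* (a) We find $B=\mathsf{cap}(v)\le(n-1)W$ by solving the lower-weak-upper-bound problem for each candidate capacity, for example by the pseudopolynomial algorithm of [4]. The constructions in Lemmas 1, 2 and 3 take time polynomial in $n$ and $B$. With $m=\lfloor(k!\,n)^{1/k}\rfloor+1$, they produce a $k$-state strategy that forces a drain of at least $B/m\ge\mathsf{cap}_k(v)/m$.

(b) Let $\Phi$ be a CNF formula with at least one clause and no empty clause. We replace each hub $h$ of $\Gamma(k,m)$ by its own copy of the following gadget.

- For each literal $l$ there is a vertex $h^l$ of Min with the same outgoing edges and costs as $h$.
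- For each variable there is a vertex of Min with edges to the vertices $h^l$ of its two literals.
- For each clause there is a vertex of Min with edges to the vertices $h^l$ of its literals.
- For each lane $r$ there is a vertex $\mathit{in}_r$ of Max. The edges that entered $h$ by lane $r$ now lead to $\mathit{in}_r$, with unchanged costs.
- The vertex $\mathit{in}_1$ has edges to all variable vertices, $\mathit{in}_2$ to all clause vertices, and each $\mathit{in}_r$ with $r\ge3$ to all vertices $h^l$.

All edges inside the gadget have cost $0$.

Suppose that $\Phi$ has a satisfying assignment. Min chooses the false literal at each variable vertex and a true literal at each clause vertex. She sets her state to $1$ at $\mathit{in}_1$ and $\mathit{in}_2$, and to $r-1$ at $\mathit{in}_r$ for $r\ge3$. At $h^l$, her state and the truth value of $l$ determine the lane by which the gadget was entered. So she can keep to the lanes with $k$ states, and $\mathsf{cap}_k(v_0)=m+k+1$ as in Lemma 5(a). With unlimited memory she can keep to the lanes for any $\Phi$, so $\mathsf{cap}(v_0)=m+k+1$ always holds.

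Suppose that $\Phi$ is unsatisfiable and that some $k$-state strategy $\pi$ forces a drain greater than $k+1$. The proof of Lemma 5(b) is not affected by the gadgets. So we can follow the proof of Lemma 6 up to the choice of $d$ and of the $k+1$ configurations at the entries.

From the first configuration Max can move to any variable vertex, and $\pi$ answers with one literal of that variable. Declare all these answers false. This defines an assignment, which falsifies some clause. From the second configuration Max moves to that clause, and $\pi$ answers with a vertex $h^l$ such that $l$ is false. This vertex is therefore reachable from the first configuration too. From the remaining configurations Max reaches it without the help of Min.

We now have $k+1$ configurations at the same vertex $h^l$, the $r$-th with deficit $k+1-r$. The rest of the proof of Lemma 6 yields a contradiction. Hence $\mathsf{cap}_k(v_0)\le k+1$.

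The game has $n=O(|\Phi|\,m^k)$ vertices, and its weights have absolute value at most $m+k+1$. For $m=|\Phi|^{\lceil2/\varepsilon\rceil}$ it can be built in polynomial time, and

$$n^{1/k-\varepsilon}=O\big(|\Phi|^{1/k}m^{1-k\varepsilon}\big)=o(m).$$

For large formulas this is smaller than the gap $(m+k+1)/(k+1)$ between the two cases. ∎

## 6 Conclusion

We have measured what memory is worth to the opponent in energy games with a finite battery. The effect discovered by Brim and Chaloupka is large, since any fixed number $k$ of states can lose a factor of $\Theta(n^{1/k})$, and optimal play can need linearly many states. On the other hand, logarithmically many states achieve any fixed relative precision, whatever the weights are. For fixed $k$ and unary weights, $1/k$ is also the best exponent achievable by polynomial-time approximation, unless $\mathsf P=\mathsf{NP}$.

For $n\ge8k$, our bounds on $\rho(n,k)-1$ match up to a constant factor when $k$ is bounded and when $k=\Omega(\log n)$. In between they differ by a factor of order $\min\{k,\log g\}=O(\sqrt{\log n})$, and we leave this gap open.
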